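# TRACKING OF ARBITRARY FLOWS BY FIVE SCALAR CONTROLS FOR AN MHD SYSTEM AT LOW MAGNETIC REYNOLDS NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity tracking is considered for a viscous conducting fluid in the inductionless approximation of magnetohydrodynamics (MHD). The vessel is any bounded Lipschitz domain in $\mathbb R^3$ with connected exterior and no-slip wall. The controls are the currents in five fixed coils. Each is accompanied by an injected boundary current of fixed profile, which vanishes if the conducting region is a spheroid centered in the fluid. It is shown that every solenoidal, tangential velocity field can be approximated in $L^q(0,T;L^2)$, $q<\infty$, together with any such terminal state. One open-loop control serves all Leray–Hopf solutions whose data obey a given bound. The result persists for the full MHD system if the magnetic Reynolds number is below a threshold depending on the target, the bound, and the accuracy. It fails for $q=\infty$.

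**Key words.** magnetohydrodynamics, velocity tracking, approximate controllability, bilinear control, Joule damping

**AMS subject classifications.** 93B05, 76W05, 76D55, 35Q30, 49J20

## 1. Introduction.

An electromagnetic stirrer or brake consists of a few coils and, sometimes, electrodes. Once it is built, only the strengths of their currents can be changed. For this reason Griesse and Kunisch [7] posed their optimal control problem for stationary MHD flow with finitely many scalar controls, each multiplying a fixed field or current distribution. They characterized the controls which bring the flow closest to a desired one, and they named instationary flows as a next step. Optimality conditions do not tell how close the best control comes. This leaves open which flows a fixed device can produce at all.

We show that, in the inductionless model used for liquid metals, one explicit device with five scalar inputs produces *every* flow to any accuracy. Let the vessel be a bounded Lipschitz domain with connected exterior, and let $H$ be the space of square integrable solenoidal fields tangent to its wall. Given $T,\varepsilon>0$, $1\le q<\infty$, $u_d\in L^q(0,T;H)$, and $u_T\in H$, Theorem 3.6 provides smooth currents for which
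$$\|u-u_d\|_{L^q(0,T;H)}+\|u(T)-u_T\|_H<\varepsilon. \tag{1.1}$$
The desired field need not be small or satisfy any equation of motion. The control is open-loop. It depends on the initial state, the body force, and the viscosity only through bounds, and it works for every Leray–Hopf solution.

In general the device includes currents injected across the whole boundary of the conductor. It is contactless when the conductor is a spheroid centered in the fluid. For the full MHD system we obtain (1.1) when the magnetic Reynolds number is small in terms of the data and $\varepsilon$. We give no estimate for the amplitudes or frequencies of the currents.

The earlier work closest to ours falls into three groups. The first concerns MHD. The velocity-current formulation is due to Meir and Schmidt [15, 20], and optimal control at low magnetic Reynolds number is studied in [8, 9], among others. Controllability with infinite-dimensional controls acting on both the velocity and the magnetic field is treated in [3, 19]. De Nitti, Rissel, and Xu [5] steer the full MHD system on the torus approximately to any terminal state. They use a source term in the induction equation, whose amplitude and shape are selected by two scalar functions. Their result needs no condition on the resistivity and controls the magnetic field as well. It concerns terminal states, and the source acts inside a fluid without walls.

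The second group concerns the Navier–Stokes equations with no-slip walls. Their global controllability was recently proved in [10, 13], with localized controls ranging over infinite-dimensional spaces.

The third is the theory of finite-dimensional additive forcing initiated by Agrachev and Sarychev [1]; see [18, 21, 24]. On the torus it also yields tracking, in a weak norm in which the error is first integrated in time [12, 17]. Tracking of all fields in $L^2(0,T;H)$, the norm of the usual cost functional, is impossible with such forcing (Remark 4.3). We know of no earlier result which achieves it with finitely many fixed actuators.

Our mechanism does not use the convective term. Rotating and traveling fields exert only finitely many independent forces. All further directions come from Joule damping, whose anisotropy is classical [4, 16]. If the fluid is set in motion, damped briefly, and then given the opposite impulse, a new flow pattern remains. The main point is that repeating this generates a dense set of patterns in every admissible vessel (Theorem 3.3). Two other ingredients are borrowed: the saturation argument of geometric control theory [6, 11], and the generation of mean effects by rapidly oscillating inputs [14].

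Section 2 introduces the damping operators and the notion of solution. Section 3 contains the main results. Section 4 treats the full MHD system and proves two obstructions, and section 5 lists open questions. We first describe the model.

The fluid occupies $\Omega$, and currents flow in a region $G\supset\Omega$. The main case is $G=\Omega$. Otherwise $G\setminus\Omega$ is a solid of the same conductivity, such as a frozen shell, in which $u=0$. After scaling density and conductivity to one, the inductionless equations [4] read
$$\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=J\times B+f,\qquad\nabla\cdot u=0\quad\text{in }\Omega, \tag{1.2}$$
$$J+\nabla\phi=u\times B-\partial_tA,\qquad\nabla\cdot J=0\quad\text{in }G. \tag{1.3}$$
Here $f$ is a body force, and the applied field and its vector potential are
$$B=\sum_{k=1}^5I_k(t)B_k,\qquad A=\sum_{k=1}^5I_k(t)A_k,\qquad B_k=\nabla\times A_k .$$
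With $r^2=x_1^2+x_2^2$ we take three uniform fields, a cusp field, and the next axisymmetric multipole:
$$B_k=e_k\quad(k\le3),\qquad B_4=(x_1,x_2,-2x_3),\qquad B_5=(-2x_1x_3,-2x_2x_3,2x_3^2-r^2).$$
For a fixed $\kappa\in(0,1]$ we choose the solenoidal potentials
$$A_1=(0,(\kappa-1)x_3,\kappa x_2),\qquad A_2=((1-\kappa)x_3,0,-\kappa x_1),$$
$$A_k=\chi_k\,e_3\times x\quad(k\ge3),\qquad\chi_3=\tfrac12,\quad\chi_4=-x_3,\quad\chi_5=x_3^2-\tfrac14r^2 .$$
These fields are generated exactly by coils. For $\kappa=\frac12$ the components of $A_k$ are homogeneous harmonic polynomials, and $x\cdot A_k=0$. Hence a current $\vartheta(|x|)A_k$, with $\vartheta\ge0$ supported in a shell surrounding $G$, is solenoidal and produces a positive multiple of $B_k$ inside. Changing $\kappa$ only adds gradients to $A_1$ and $A_2$.

The boundary conditions are
$$u=0\quad\text{on }\partial\Omega,\qquad J\cdot n=-\sum_{k=1}^5\dot I_k(t)\,A_k\cdot n\quad\text{on }\partial G. \tag{1.4}$$
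Thus each coil is paired with an injected current of fixed profile, as in [7], whose strength is $-\dot I_k$. For the spheroid $G=\{\kappa r^2+(1-\kappa)x_3^2<c\}$, $\kappa<1$, all profiles $A_k\cdot n$ vanish and the boundary is insulating. For a circular cylinder about the $x_3$-axis and $\kappa=1$, only two profiles remain, and they are supported on the lids.

## 2. Function spaces and operators.

The following assumption holds throughout.

*Assumption* 2.1 (geometry). $\Omega\subset G$ are bounded, connected Lipschitz domains, $\mathbb R^3\setminus\overline\Omega$ is connected, and the origin lies in $\Omega$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Let $H(G)$ be the space of fields in $L^2(\mathbb R^3)^3$ which are solenoidal in $\mathbb R^3$ and vanish outside $G$, and put $H=H(\Omega)$. The orthogonal projections onto these spaces are $P_G$ and $P$. They annihilate gradients, and inside $G$ or $\Omega$, respectively, they alter a field by a gradient.

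The solenoidal fields in $C_c^\infty(\Omega)^3$ form a dense subspace $\mathcal V$ of $H$ [23, Chap. I]. Its closure in the norm $\|v\|_V=\|\nabla v\|$ is $V$. We set $b(u,v,w)=((u\cdot\nabla)v,w)$. The projection onto the Stokes eigenfunctions with eigenvalues $\lambda_i\le\omega$ is denoted by $E_\omega$.

Define $C_k:H\to H(G)$ by $C_ku=P_G(u\times B_k)$. Its adjoint is $C_k^\star K=-P(K\times B_k)$. For $a\in\mathbb R^5$ let
$$C(a)=\sum_ka_kC_k,\qquad D_{jk}=\tfrac12(C_j^\star C_k+C_k^\star C_j),\qquad D(a)=C(a)^\star C(a)=\sum_{j,k}a_ja_kD_{jk}.$$
The *damping operators* $D(a)$ are bounded, self-adjoint, and nonnegative on $H$. By (1.3) and (1.4) we have $J=C(I)u-\partial_tA$. Therefore
$$P(J\times B)=-D(I)u+g_I,\qquad g_I=-\sum_{j,k}\dot I_jI_k\,m_{jk},\qquad m_{jk}=P(A_j\times B_k). \tag{2.1}$$

For solenoidal $u$ put
$$\mathcal L_ku=\nabla\times(u\times B_k)=(B_k\cdot\nabla)u-(u\cdot\nabla)B_k .$$
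Thus $\mathcal L_k=\partial_k$ for $k\le3$. The operator $\mathcal L=\mathcal L_4$ satisfies
$$[\mathcal L,\partial_3]=2\partial_3,\qquad[\mathcal L,\Delta]=6\partial_3^2-2\Delta. \tag{2.2}$$

LEMMA 2.2 (properties of the damping operators). *For $u\in H$, in the sense of distributions in $\Omega$,*
$$\nabla\times C_ku=\mathcal L_ku,\qquad\nabla\times D_{jk}u=-\tfrac12(\mathcal L_jC_ku+\mathcal L_kC_ju), \tag{2.3}$$
$$\Delta D_{jk}u=\partial_j\partial_ku\qquad(j,k\le3). \tag{2.4}$$
*Moreover, there is $c=c(\Omega)$ such that*
$$\|u\|^2\le c\,\|C_3u\|\,\|\nabla u\|\qquad\text{for all }u\in V. \tag{2.5}$$

*Proof.* The projections do not change the curl in $\Omega$, which gives (2.3). Taking the curl again gives (2.4). For $u\in V$ we have $x_3u\in H_0^1(\Omega)^3$, and so
$$\|u\|^2=-2(\partial_3u,x_3u)=-2(C_3u,\nabla\times(x_3u)).\qquad∎$$

Switching on a strong field gives the fluid a large impulse through $g_I$. The next lemma will allow us to cancel this impulse. Let
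$$F=\operatorname{span}\{m_{jk}-m_{kj}\},\qquad\mathcal C=\{a\in\mathbb R^5:a_4=a_5=0\}\cup\{a\in\mathbb R^5:a_1=a_2=a_5=0\}.$$

LEMMA 2.3 (induction forces). *The space $F$ contains $Pz$ for every affine field $z$. Furthermore, $m_{33}=0$, and $\sum a_ja_km_{jk}\in F$ for all $a\in\mathcal C$.*

*Proof.* For affine $z$, the projection $Pz$ is a linear function of the constant vector $\nabla\times z$. For $j,k\le3$ the field $A_j\times e_k-A_k\times e_j$ is linear, with curl $\partial_kA_j-\partial_jA_k$. The pairs $(1,2)$, $(1,3)$, $(2,3)$ give the curls $2\kappa e_3$, $(\kappa-\frac32)e_2$, $(\frac32-\kappa)e_1$, which span $\mathbb R^3$. This proves the first claim, and in particular $m_{jk}\in F$ for $j,k\le3$.

For $j,k\ge3$ one computes $A_j\times B_k=\chi_j\nabla(r^2\chi_k)$. Hence $m_{33}=m_{34}=m_{35}=0$, so that $m_{43},m_{53}\in F$. Finally, $m_{44}=-P(r^2x_3e_3)=m_{53}$. ∎

The damping operators depend nonlocally on the shape of the vessel. They are explicit, however, on the decreasing sequence of spaces
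$$X_n=\{\Delta^n\Phi:\Phi\in H\cap H^{2n}(\mathbb R^3)^3\},\qquad X_0=H.$$
Let $\mathcal B$ be the Biot–Savart operator, with Fourier symbol $i|\xi|^{-2}\xi\times$. On solenoidal fields it inverts the curl, and $\mathcal B^2=-\Delta^{-1}$. For $j,k\le3$ let $\rho_{jk}$ be the multiplier with symbol $\xi_j\xi_k/|\xi|^2$, and put $\rho=\rho_{33}$.

LEMMA 2.4 (damping operators on $X_n$).

(a) *If $j,k\le3$ and $u\in X_n$, $n\ge1$, then $D_{jk}u=\rho_{jk}u\in X_{n-1}$.*

(b) *On $X_4$ we have $[D_{34},D_{33}]=6\rho(1-\rho)\partial_3\Delta^{-1}$.*

(c) *If $u\in H$ and $\rho_{jk}u\in H$ for all $j,k\le3$, then $u\in X_1$.*

*Proof.* Suppose that $u,K\in H$ and $\nabla\times K=\mathcal L_ku$ in $\mathbb R^3$. Then $u\times B_k-K$ is a gradient, so $C_ku=K=-C_k^\star u$. For $u=\Delta^n\Phi\in X_n$, such a field is given by
$$K=-\Delta^{n-1}\partial_k\nabla\times\Phi\in X_{n-1}\qquad(k\le3,\ n\ge1)$$
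and, in view of (2.2), by
$$K=-\Delta^{n-2}\nabla\times(\Delta\mathcal L+6n\partial_3^2-2n\Delta)\Phi\in X_{n-2}\qquad(k=4,\ n\ge2).$$
Thus $C_k=-C_k^\star=\mathcal B\mathcal L_k$ on these spaces. For $j,k\le3$, apply the same observation to $C_ku$ and $K=-\partial_j\partial_k\Delta^{n-1}\Phi$. This yields (a).

It also follows that $D_{34}=-\frac12(C_3C_4+C_4C_3)$ maps $X_n$ into $X_{n-3}$ for $n\ge3$. All fields occurring in (b) therefore have compact support, and we may compute with their smooth Fourier transforms at $\xi\ne0$. By (2.2),
$$[\mathcal L,\rho]=4\rho-\rho(6\rho-2)=6\rho(1-\rho).$$
Since $\rho$ commutes with $\mathcal B$ and $\partial_3$, we obtain $[D_{34},\rho]=-6\rho(1-\rho)\partial_3\mathcal B^2$. This is (b).

For (c), let $\Phi=\Delta^{-1}u$ be the Newton potential. It is solenoidal, lies in $H^2_{\rm loc}$, and tends to zero at infinity. Its second derivatives $\rho_{jk}u$ vanish on the connected set $\mathbb R^3\setminus\overline\Omega$. Hence $\Phi$ vanishes there. ∎

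Given smooth $I$, a *Leray–Hopf solution* of (1.2)–(1.4) is a weakly continuous function $u:[0,T]\to H$ in $L^2(0,T;V)$ with two properties. First,
$$(u,v)\Big|_s^t=\int_s^t\big[(u,\dot v)-b(u,u,v)-\nu(\nabla u,\nabla v)-(D(I)u,v)+(g_I+f,v)\big] \tag{2.6}$$
for all $s\le t$ and all Lipschitz $v:[0,T]\to V$. Second,
$$\tfrac12\|u\|^2\Big|_s^t+\int_s^t\big[\nu\|\nabla u\|^2+\|C(I)u\|^2\big]\le\int_s^t(g_I+f,u)\qquad\text{for all }t\ge s \tag{2.7}$$
holds for $s=0$ and for almost every $s$. We call such $s$ *starting times*. Since $D(I)$ is bounded and nonnegative, the usual Galerkin construction [23, Chap. III] gives a solution for every initial value in $H$. Uniqueness is not needed.

For $R\ge1$ we say that the data are *bounded by $R$* if
$$\|u(0)\|\le R,\qquad\|f\|_{L^\infty(0,T;L^2(\Omega))}\le R,\qquad R^{-1}\le\nu\le R .$$

LEMMA 2.5 (comparison). *For $R,K\ge1$ there is $L=L(\Omega,R,K)$ with the following property. Let $u$ be a Leray–Hopf solution with data bounded by $R$, let $s$ be a starting time, and let $L(t_1-s)\le\frac14$. Let $v:[s,t_1]\to V$ be Lipschitz, with*
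$$\|v\|_V\le K,\qquad\dot v+D(I)v-g_I=r_1+r_2,\qquad\|r_2\|_{V'}\le1 .$$
*Then*
$$\sup_{[s,t_1]}\|u-v\|^2\le2\|u(s)-v(s)\|^2+2L(t_1-s)+8\|r_1\|^2_{L^1(s,t_1;H)}.$$

*Proof.* Put $w=u-v$. Subtract (2.6) from (2.7), add $\frac12\|v\|^2|_s^t=\int_s^t(v,\dot v)$, and discard $(D(I)w,w)\ge0$. This gives
$$\tfrac12\|w\|^2\Big|_s^t+\nu\int_s^t\|\nabla w\|^2\le\int_s^t\big[(f,w)-\nu(\nabla v,\nabla w)-b(v,v,w)-b(w,v,w)-\langle r_1+r_2,w\rangle\big].$$
We have $|b(v,v,w)|\le cK^2\|\nabla w\|$ and $|b(w,v,w)|\le cK\|w\|^{1/2}\|\nabla w\|^{3/2}$. By Young's inequality, $m=\sup\|w\|$ satisfies
$$m^2\le\|w(s)\|^2+L(t_1-s)(1+m^2)+2m\|r_1\|_{L^1(s,t_1;H)},$$
and the claim follows. Note that $L$ does not depend on $I$. ∎

## 3. The tracking problem.

The instationary velocity tracking version of the problem in [7] is
$$\text{(P)}\qquad\text{minimize }\ \tfrac12\int_0^T\|u-u_d\|^2\,dt+\tfrac\gamma2\|I\|^2_{H^1(0,T)}\quad\text{subject to (1.2)–(1.4)},\ u(0)=u_0 .$$
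To find out which targets can be approached, we study the subspaces of $H$ that are *invariant*, meaning invariant under $D(a)$ for all $a\in\mathcal C$. By polarization, this is the same as invariance under $D_{jk}$ for $j,k\le3$, under $D_{34}$, and under $D_{44}$.

PROPOSITION 3.1 (invariant subspaces). *Let $M\subset H$ be a closed invariant subspace. Then either $M$ or $M^\perp$ consists of fields which are polynomials of degree at most $9$ in $\Omega$.*

*Proof.* By self-adjointness, the orthogonal projection $\Pi$ onto $M$ commutes with the operators just listed. In this proof $j$ and $k$ range over $1,2,3$.

*Step 1: $\Pi X_n\subset X_n$.* For solenoidal $u\in L^2(\mathbb R^3)^3$, the whole-space Leray projection of $u\times e_j$ is $\partial_j\mathcal Bu$. Plancherel's theorem gives
$$\sum_j\|\partial_j\mathcal Bu\|^2=\sum_{j,k}\|\rho_{jk}u\|^2=\|u\|^2 .$$
Let $Z=\{u\in H:\sum_jD_{jj}u=u\}$. This space is preserved by $\Pi$, and it contains $X_1$ by Lemma 2.4(a).

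For $u\in Z$ we have $\sum_j\|C_ju\|^2=\|u\|^2$. Since $C_ju=P_G\partial_j\mathcal Bu$, this forces $C_ju=\partial_j\mathcal Bu$, and hence $D_{jk}u=P\rho_{jk}u$. Consequently
$$\sum_{j,k}\|D_{jk}u\|^2\le\|u\|^2\qquad(u\in Z). \tag{3.1}$$
By Lemma 2.4(a) and (c), equality holds exactly for $u\in X_1$. Both sides of (3.1) are additive under the splitting $u=\Pi u+(1-\Pi)u$. Equality for $u$ therefore implies equality for $\Pi u$, which settles $n=1$.

Suppose that the claim holds for some $n\ge1$, and let $u\in X_{n+1}$. Then $\Pi u=\Delta^n\Phi$ with $\Phi\in H\cap H^{2n}$, and
$$\Delta^n\rho_{jk}\Phi=D_{jk}\Pi u=\Pi D_{jk}u\in X_n .$$
As $\Delta^n$ is injective on $L^2$, we get $\rho_{jk}\Phi\in H$. Lemma 2.4(c) and elliptic regularity in $\mathbb R^3$ show that $\Pi u\in X_{n+1}$.

*Step 2: $\Pi$ commutes with derivatives.* Let $u\in\Delta^4\mathcal V$. Then $u$ and $\partial_ju$ lie in $X_4$, and Lemma 2.4 gives
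$$[D_{34},D_{33}]\partial_ju=6D_{33}(1-D_{33})D_{3j}u .$$
Apply $\Pi$ and commute it past the operators. By Step 1, Lemma 2.4 applies to $\Pi\partial_ju$ and $\Pi u$. With $\theta(\xi)$ denoting the symbol of $6\rho(1-\rho)\partial_3\Delta^{-1}$, we obtain
$$\theta\,\widehat{\Pi\partial_ju}=\theta\,i\xi_j\widehat{\Pi u}.$$
Since $\theta\neq0$ almost everywhere, $\Pi\partial_ju=\partial_j\Pi u$ in $\mathbb R^3$.

*Step 3: $\Pi$ is a scalar on a space of test fields.* By Step 1, the equation
$$\Pi\Delta^4\nabla\times\Psi=\Delta^4\Lambda\Psi,\qquad\Psi\in C_c^\infty(\Omega)^3,$$
defines a linear operator $\Lambda$ with values in $H\cap H^8$. It satisfies
$$\|\Delta^4\Lambda\Psi\|\le\|\Delta^4\nabla\times\Psi\|. \tag{3.2}$$
By Poincaré's inequality it is continuous into $L^2$, and by Step 2 it commutes with derivatives.

The Schwartz kernel of $\Lambda$, a distribution on $\mathbb R^3\times\Omega$, is thus annihilated by $\partial_{x_j}+\partial_{y_j}$. Since $\Omega$ is connected, it has the form $\ell(x-y)$ with a matrix-valued distribution $\ell$ on $\mathbb R^3$. The kernel vanishes for $x\notin\overline\Omega$. Hence every $z\in\operatorname{supp}\ell$ satisfies $z+\overline\Omega\subset\overline\Omega$, and boundedness of $\Omega$ forces $z=0$.

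So $\Lambda$ is a differential operator with constant coefficients. Inserting rapidly oscillating $\Psi$ into (3.2) shows that its order is at most one:
$$(\Lambda\Psi)_i=\sum_j\ell_{ij}\Psi_j+\sum_{j,k}\ell_{ijk}\partial_k\Psi_j .$$
Because $\Lambda$ annihilates gradients, $\ell_{ij}=0$ and $\ell_{ijk}=-\ell_{ikj}$. Because its values are solenoidal, $\ell_{ijk}=-\ell_{kji}$. Thus $\ell_{ijk}$ is totally antisymmetric, and $\Lambda=c\,\nabla\times$. Therefore $\Pi=c$ on all fields $\Delta^4\nabla\times\Psi$, and $c\in\{0,1\}$.

*Step 4.* One of the spaces $M$, $M^\perp$, call it $N$, is orthogonal to all these fields. Every $u\in N$ satisfies $\Delta^4\nabla\times u=0$, and hence $\Delta^5u=0$, in $\Omega$. Since $N$ is invariant, (2.4) gives
$$\partial_{j_1}\partial_{k_1}\cdots\partial_{j_5}\partial_{k_5}u=\Delta^5D_{j_1k_1}\cdots D_{j_5k_5}u=0 .$$
All derivatives of order ten therefore vanish in $\Omega$. ∎

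Polynomial fields need a separate argument. For $G=\Omega$ and $k\le3$, $C_k$ is the Poincaré operator of rotating fluids, and in an ellipsoid it preserves the tangential polynomial fields of any bounded degree [2]. The cusp field removes this obstruction.

LEMMA 3.2 (polynomial invariant subspaces). *Let $N\subset H$ be an invariant subspace whose elements are polynomials of bounded degree in $\Omega$. Then each of them is affine, with curl parallel to $e_3$.*

*Proof.* See the appendix. ∎

THEOREM 3.3 (generation of the energy space). *The only closed invariant subspace of $H$ containing $F$ is $H$.*

*Proof.* Let $M$ be such a subspace. By Lemma 2.3 it contains $P(e_1\times x)$, whose curl is $2e_1$. By Lemma 3.2, the polynomial alternative in Proposition 3.1 must then hold for $M^\perp$, and every $u\in M^\perp$ is affine in $\Omega$. But then $u=Pu\in F\subset M$, so $u=0$. ∎

We now turn this into currents. In the following proposition it is essential that $K$ does not depend on the duration $\delta$.

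PROPOSITION 3.4 (steering). *For $z\in H$ and $\eta>0$ there is $K\ge1$ such that, for every $\delta>0$, there exist $I\in C_c^\infty((0,\delta);\mathbb R^5)$ and $v\in C^1([0,\delta];V)$ with*
$$v(0)=0,\qquad\|v(\delta)-z\|\le\eta,\qquad\|v(t)\|_V\le K,$$
$$\dot v+D(I)v-g_I=r_1+r_2,\qquad\|r_1\|_{L^1(0,\delta;H)}\le\eta,\qquad\|r_2(t)\|_{V'}\le1 .$$

*Proof. Step 1: saturation.* Consider the maps $y\mapsto y+g$ with $g\in F$, and $y\mapsto e^{-sD(a)}y$ with $s\ge0$ and $a\in\mathcal C$. Write $y\rightsquigarrow y'$ if $y'$ is a limit of images of $y$ under finite compositions of these maps. They are nonexpansive, so this relation is transitive and closed. Hence
$$M=\{g\in H:y\rightsquigarrow y+cg\text{ for all }y\in H,\ c\in\mathbb R\}$$
is a closed subspace containing $F$. For $g\in M$ and $a\in\mathcal C$,
$$y\rightsquigarrow e^{-sD(a)}(y-s^{-1}g)+s^{-1}g\longrightarrow y+D(a)g\qquad(s\to0).$$
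Thus $M$ is invariant, and $M=H$ by Theorem 3.3. In particular $0\rightsquigarrow z$.

Each of the above maps is realized by a smooth pulse in the equation
$$\dot y+D(\beta)y=g,\qquad y(0)=0 .$$
Placing pulses one after another, we achieve $\|y(1)-z\|<\eta/2$. Here $g\in C_c^\infty((0,1);F)$, and $\beta$ is a finite sum of terms $\zeta(t)a$, where $a\in\mathcal C$ and the functions $\zeta\in C_c^\infty(0,1)$ have disjoint supports.

Replace $y$ by $E_\lambda y$ with $\lambda$ large. Then $y\in C^1([0,1];V)$, $y(0)=0$, and
$$\|y(1)-z\|<\eta/2,\qquad\|\dot y+D(\beta)y-g\|_{L^1(0,1;H)}<\eta/2 .$$
Set $K=1+\max\|y\|_V$.

*Step 2: rescaling.* Put
$$v^0(t)=y(t/\delta),\qquad I^0(t)=\delta^{-1/2}\beta(t/\delta),\qquad g^0(t)=\delta^{-1}g(t/\delta).$$
The residual $r^0=\dot v^0+D(I^0)v^0-g^0$ again has norm less than $\eta/2$ in $L^1(0,\delta;H)$. By Lemma 2.3, $g_{I^0}$ takes values in $F$. Enumerating the pairs $j<k$ as $(j_l,k_l)$, we can therefore write
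$$g^0-g_{I^0}=\frac12\sum_{l=1}^{10}c_l(t)\,(m_{j_lk_l}-m_{k_lj_l}),\qquad c_l\in C_c^\infty(0,\delta). \tag{3.3}$$

*Step 3: alternating currents.* Choose $\zeta_0\in C_c^\infty(0,\delta)$ equal to one on the supports of the $c_l$. With the unit vectors $\mathsf e_j$ of $\mathbb R^5$, define
$$I=I^0+\sum_{l=1}^{10}(l\omega)^{-1/2}\big[c_l(t)\cos(l\omega t)\,\mathsf e_{j_l}+\zeta_0(t)\sin(l\omega t)\,\mathsf e_{k_l}\big].$$
Insert this into (2.1), and let $\omega\to\infty$ with $\delta$ fixed. The nonoscillating terms of order one in $g_I-g_{I^0}$ add up to the right-hand side of (3.3). Every other term is either $O(\omega^{-1/2})$, or a fixed smooth function times a sine or cosine of $n\omega t$, $n\ge1$, with a factor $1$ or $\omega^{1/2}$. Integration by parts shows that
$$\Gamma(t)=\int_0^t(g_I-g^0)\qquad\text{satisfies}\qquad\|\Gamma\|=O(\omega^{-1/2}),\quad\|\dot\Gamma\|=O(\omega^{1/2})$$
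uniformly in $t$. Its values lie in the finite-dimensional span of the $m_{jk}$.

For any $m\in H$ with Stokes coefficients $m_i$, dominated convergence gives
$$\omega^{-1}\|E_\omega m\|_V^2+\omega\|(1-E_\omega)m\|_{V'}^2=\sum_i\min\{\lambda_i/\omega,\ \omega/\lambda_i\}\,m_i^2\longrightarrow0 .$$
Thus $E_\omega\Gamma\to0$ in $V$ and $(1-E_\omega)\dot\Gamma\to0$ in $V'$, uniformly in $t$. Also $I\to I^0$ uniformly. For large $\omega$, the functions
$$v=v^0+E_\omega\Gamma,\qquad r_1=r^0+D(I)v-D(I^0)v^0,\qquad r_2=-(1-E_\omega)\dot\Gamma$$
have all the required properties. ∎

A pulse in the third coil alone erases the unknown initial state.

PROPOSITION 3.5 (braking). *Let $R,M_0\ge1$ and $0<\eta<1$. For every sufficiently small $\delta>0$ there is $I^b\in C_c^\infty((0,\delta);\mathbb R^5)$ with the following property. Let $u$ be a Leray–Hopf solution with data bounded by $R$, and let $s\in[t_0-\delta,t_0]$ be a starting time with $\|u(s)\|\le M_0$. If the control equals $I^b(\cdot-t_0)$ on $[s,t_0+2\delta]$, then*
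$$\|u\|\le M_0+1\ \text{ on }[s,t_0+2\delta],\qquad\|u\|\le\eta\ \text{ on }[t_0+\delta,t_0+2\delta].$$

*Proof.* Let only $I_3$ be nonzero. Then $g_I=0$ because $m_{33}=0$. By (2.5), (2.7), and Young's inequality, there are $c_1,c_2>0$, depending only on $\Omega$ and $R$, such that
$$\|u(t)\|^2+c_1\int_{s'}^t|I_3|\,\|u\|^2\le\|u(s')\|^2+c_2(t-s') \tag{3.4}$$
whenever $s'$ is a starting time and $s\le s'\le t\le t_0+2\delta$.

Take $3c_2\delta\le\eta^2/2$ and $\int|I_3|>2(M_0^2+1)/(c_1\eta^2)$. Then (3.4) with $s'=s$ gives the first bound. It also shows that $\|u(s')\|^2\le\eta^2/2$ at some starting time $s'\in(t_0,t_0+\delta)$. Using (3.4) from this time on gives the second bound. ∎

THEOREM 3.6 (tracking). *Let Assumption 2.1 hold. Let $T,\varepsilon>0$, $R\ge1$, $1\le q<\infty$, $u_d\in L^q(0,T;H)$, and $u_T\in H$. Then there is $I\in C_c^\infty((0,T);\mathbb R^5)$ such that every Leray–Hopf solution of* (1.2)–(1.4) *with data bounded by $R$ satisfies* (1.1).

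*Proof.* Let $0<\eta\le\frac15$. Choose a step function $z:[0,T]\to H$ on a uniform partition, with last value $u_T$, such that $\|z-u_d\|_{L^q(0,T;H)}\le\eta$. Put $M_0=\max\{R,1+\max\|z\|\}$.

Let $K$ be the largest of the constants that Proposition 3.4 assigns to the finitely many values of $z$, and let $L$ be given by Lemma 2.5. Refine the partition to a uniform one with mesh size $h$, where $Lh\le\eta^2$. Finally, let $\delta<h/4$ be small.

On each cell $[t_0,t_0+h]$ we apply the braking pulse during $(t_0,t_0+\delta)$. During $(t_0+2\delta,t_0+3\delta)$ we apply the steering current for the value of $z$ on that cell. At all other times $I=0$.

Suppose that $\|u(s)\|\le M_0$ at some starting time $s\in[t_0-\delta,t_0]$. For the first cell this holds with $s=0$. By Proposition 3.5 there is a starting time $s'\in(t_0+\delta,t_0+2\delta)$ with $\|u(s')\|\le\eta$. Shift the function $v$ of Proposition 3.4 to the steering interval, and extend it by constants to $[s',t_0+h]$. Lemma 2.5 yields $\|u-v\|^2\le12\eta^2$ there. Hence
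$$\|u(t)-z\|\le5\eta\qquad\text{for }t_0+3\delta\le t\le t_0+h, \tag{3.5}$$
where $z$ stands for its value on the cell. This implies the supposition for the next cell, so (3.5) holds on all cells. In particular $\|u(T)-u_T\|\le5\eta$.

On $[t_0,t_0+3\delta]$ the same estimates give $\|u-z\|\le M_1$, where $M_1$ depends only on $\Omega$, $K$, and $M_0$. We choose $\delta$ so small that $M_1(3\delta T/h)^{1/q}\le\eta$. Then
$$\|u-u_d\|_{L^q(0,T;H)}\le(2+5T^{1/q})\eta. \tag{3.6}$$
For small $\eta$ this proves (1.1). ∎

Since the control does not depend on $f$, the theorem also covers forces which are coupled to the flow and obey an a priori bound, such as buoyancy due to a bounded temperature.

COROLLARY 3.7. *Let Assumption 2.1 hold.*

(a) *For $u_0\in H$, $f\in L^\infty(0,T;L^2(\Omega))$, and $u_d\in L^2(0,T;H)$, the infimum in* (P) *tends to zero as $\gamma\to0$.*

(b) *For a stationary target $u_d\in H$, and $\varepsilon,R,q$ as above, there is a smooth control of some period $h$ such that every Leray–Hopf solution on $[0,\infty)$ with data bounded by $R$ satisfies*
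$$\frac1h\int_{nh}^{(n+1)h}\|u-u_d\|^q\,dt<\varepsilon^q\qquad\text{for all integers }n\ge0 .$$

*Proof.* For (a), insert the control of Theorem 3.6 into (P), let $\gamma\to0$, and then let $\varepsilon\to0$. For (b), take $z\equiv u_d$ in the preceding proof and repeat one cell indefinitely. ∎

## 4. The full MHD system and two obstructions.

We now retain the magnetic field of the current $J$. As in [7], the injected currents are closed through external conductors with fixed current distributions. Thus we fix compactly supported solenoidal fields $\widetilde A_k\in L^2(\mathbb R^3)^3$ which agree with $A_k$ in $G$. In the contactless case they are the extensions by zero. We write
$$J=J_0+K,\qquad J_0=-\sum_k\dot I_k\widetilde A_k,\qquad K\in L^2(0,T;H(G)).$$
Let $\mu$ be the magnetic Reynolds number, which in our units is the product of permeability and conductivity. The total field is $B^\mu=B+\mu\mathcal BJ$. With $\mathcal A=(-\Delta)^{-1}$, the full system consists of (1.2) with $B^\mu$ in place of $B$, the no-slip condition, and
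$$K+\mu\,\partial_tP_G\mathcal AJ=P_G(u\times B^\mu). \tag{4.1}$$

A Leray–Hopf solution of this system is a weak solution for which $u\in L^2(0,T;V)$, the pair $(u,\mathcal BK)$ is weakly continuous in $L^2$, and the energy $\mathcal E=\frac12\|u\|^2+\frac\mu2\|\mathcal BK\|^2$ satisfies
$$\mathcal E\Big|_s^t+\int_s^t\big[\nu\|\nabla u\|^2+\|K\|^2\big]\le\int_s^t\big[(f+J_0\times B^\mu,u)-\mu(\mathcal A\partial_tJ_0,K)\big] \tag{4.2}$$
for $s=0$ and almost every $s$, and all $t\ge s$. See [20] for the Galerkin construction of weak solutions in this formulation.

THEOREM 4.1 (small magnetic Reynolds number). *Under the hypotheses of Theorem 3.6 there are $I\in C_c^\infty((0,T);\mathbb R^5)$ and $\mu_0>0$ with the following property. If $0<\mu<\mu_0$, then every Leray–Hopf solution of the full system with data bounded by $R$ and $\mathcal E(0)\le R^2/2$ satisfies* (1.1). *The threshold $\mu_0$ depends on the geometry, the $\widetilde A_k$, and $T,\varepsilon,R,q,u_d,u_T$.*

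*Proof.* Fix the control constructed in the proof of Theorem 3.6, with a small parameter $\eta$. It suffices to show that every sequence of solutions $(u_n,K_n)$ with $\mu_n\to0$ has a subsequence along which (1.1) eventually holds.

On $L^2$ fields supported in a fixed ball, $\mathcal B$ is bounded into $H^1(\mathbb R^3)^3$ and $\mathcal A$ is bounded into $L^2(G)^3$. Since $J_0$ is bounded in $\Omega$, (4.2) and Gronwall's lemma bound $u_n$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$ and $K_n$ in $L^2(0,T;L^2)$. Hence
$$\mu_n\mathcal BJ_n\to0\ \text{ in }L^2(0,T;H^1),\qquad\mu_n\|\mathcal BK_n\|^2\to0\ \text{ in }L^1(0,T).$$
So $\partial_tu_n$ is the sum of a bounded sequence in $L^{4/3}(0,T;V')$ and a null sequence in $L^1(0,T;V')$.

By the Aubin–Lions–Simon lemma [22], along a subsequence $u_n\to u$ in $L^q(0,T;H)$ and in $L^2(0,T;H)$. We may assume that $u_n(t)\to u(t)$ weakly for every $t$, and that $\mathcal E_n(t)\to\frac12\|u(t)\|^2$ for almost every $t$. We may also assume that $\nu_n$ converges and that $f_n$, $\nabla u_n$, and $K_n$ converge weakly. By (4.1), the limit of $K_n$ is $C(I)u$.

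It follows that $u$ satisfies (2.6). By lower semicontinuity it satisfies (2.7) for almost every $s$, and for $s=0$ with $R^2$ in place of $\|u(0)\|^2$. The proof of Theorem 3.6 used nothing more. Hence (3.5) and (3.6) hold for $u$, which takes care of the first term in (1.1).

The control vanishes near $T$. Applying (4.2) from times $s$ close to $T$ and using (3.5), we find $\limsup\|u_n(T)\|\le\|u_T\|+5\eta$. Together with $u_n(T)\rightharpoonup u(T)$ and $\|u(T)-u_T\|\le5\eta$, this gives
$$\limsup\|u_n(T)-u_T\|^2\le20\eta\|u_T\|+25\eta^2 .$$
For small $\eta$ the claim follows. ∎

We return to the inductionless model and show that neither the restriction $q<\infty$ nor a cancellation like that in Lemma 2.3 can be avoided. Consider any finite number of linearly independent fields $B_k=\nabla h_k$, with $h_k$ harmonic in a connected neighborhood of $\overline G$. In the definition (2.1) of $m_{jk}$, allow arbitrary fields $A_j\in L^2(G)^3$. This includes insulating boundaries of any shape, for which $A_j$ is the projection by $P_G$ of the vector potential. Fix $\nu$, $T$, and $R$, and let $f=0$.

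PROPOSITION 4.2 (obstructions).

(a) *There is a stationary target in $\mathcal V$ which is not a limit of Leray–Hopf solutions in $L^\infty(0,T;H)$, whatever the controls and initial states.*

(b) *Suppose that $\sum Q_{jk}m_{jk}\notin F$ for every nonzero positive semidefinite matrix $Q$. Then the Leray–Hopf solutions with $I(0)=0$ and $\|u(0)\|\le R$ are not dense in $L^2(0,T;H)$.*

*Proof.* Let $F'$ be the span of all $m_{jk}$, and choose $\psi\in\mathcal V$ orthogonal to $F'$ with $\|\psi\|=1$. By (2.6),
$$\frac d{dt}(u,\psi)=b(u,\psi,u)+\nu(u,\Delta\psi)-(C(I)u,C(I)\psi). \tag{4.3}$$

(a) If $C(a)\psi=0$, then $\psi$ commutes with the vector field $\nabla h=\sum a_kB_k$ by (2.3). The volume-preserving flow of $\nabla h$ then leaves $\{\psi\ne0\}$ invariant. The integral of $h$ over this set is unchanged along the flow, while its derivative is $\int_{\{\psi\neq0\}}|\nabla h|^2$. Hence $a=0$. Therefore $\|C(a)\psi\|\ge c|a|$ for some $c>0$.

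Suppose that $\|u(t)-\psi\|\le\varepsilon$ for almost every $t$, and hence for all $t$. If $\varepsilon$ is small, then $(C(I)u,C(I)\psi)\ge0$, and the right-hand side of (4.3) is at most $-\nu\|\nabla\psi\|^2+O(\varepsilon)$. Integration gives $\nu T\|\nabla\psi\|^2=O(\varepsilon)$, so $\varepsilon$ cannot be arbitrarily small.

(b) The compact convex set $\{\sum Q_{jk}m_{jk}:Q\ge0,\ \operatorname{tr}Q=1\}$ can be strictly separated from $F$ in $F'$. Every linear functional on $F'$ is represented by an element of $\mathcal V$. So there is $\varphi\in\mathcal V$, orthogonal to $F$, such that
$$e(a):=\tfrac12\sum a_ja_k(m_{jk},\varphi)\ge|a|^2 .$$
Then $(g_I,\varphi)=-\frac d{dt}e(I)$. For solutions in a bounded subset of $L^2(0,T;H)$, testing (2.6) with $\varphi$ gives
$$|I(t)|^2\le c\Big(1+\|u(t)\|+\int_0^t|I|^2\|u\|\Big).$$
Multiplying by $\|u(t)\|$ and using Gronwall's lemma, we bound $\int_0^T|I|^2\|u\|$. By (4.3), the total variation of $(u,\psi)$ is then uniformly bounded. Total variation is lower semicontinuous in $L^2(0,T)$. Thus the targets $\sin(nt)\psi$, which are bounded uniformly in $n$, cannot be approximated once $n$ is large. ∎

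*Remark* 4.3. For the Navier–Stokes equations with an additive control in a fixed finite-dimensional space $F'$, (4.3) holds without its last term. The end of the proof then shows that the solutions are never dense in $L^2(0,T;H)$. Theorem 3.6 therefore depends on the control multiplying the state.

## 5. Conclusion and outlook.

In the inductionless model, five coils with their boundary currents approximate every flow in $L^q(0,T;H)$, $q<\infty$, in every vessel satisfying Assumption 2.1. For this device, the restriction to finitely many scalar controls places no limit on the attainable tracking accuracy.

Several questions remain open. We do not know for which insulated vessels other than spheroids finitely many coils suffice without injected currents; Proposition 4.2(b) gives a necessary condition. We also do not know whether a fixed finite device can track all flows at a fixed positive magnetic Reynolds number. Finally, the proof of Theorem 3.3 is not quantitative. A rate of approximation there would be the first step toward bounds on the currents and toward a convergence rate for the optimal value of (P).

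## Appendix. Proof of Lemma 3.2.

Let $d\ge1$ be the least integer such that $\nabla\times u$ has degree at most $d-1$ for all $u\in N$. Fix $u\in N$, and put $v_j=C_ju$ for $j\le3$ and $w=C_4u$. By (2.3), in $\Omega$,
$$\nabla\times v_j=\partial_ju,\qquad\nabla\times w=\mathcal Lu,\qquad\nabla\cdot w=0 .$$
By (2.3) and invariance, the fields
$$s_{jk}=\partial_jv_k+\partial_kv_j,\qquad\partial_3w+\mathcal Lv_3,\qquad\mathcal Lw$$
are curls of elements of $N$. They are therefore polynomials of degree at most $d-1$.

The identity $2\partial_i\partial_jv_k=\partial_is_{jk}+\partial_js_{ik}-\partial_ks_{ij}$ shows that each $v_k$ is a polynomial of degree at most $d$. Since $\partial_ju=\nabla\times v_j$, so is $u$. The field $w$ is smooth in $\Omega$, because $\Delta w=-\nabla\times\mathcal Lu$.

Let $U$ and $Y$ be the homogeneous parts of degree $d$ of $u$ and $v_3$. Let $W$ be the term of degree $d+1$ in the Taylor expansion of $w$ at the origin. As $\mathcal L$ preserves homogeneity,
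$$\mathcal LW=0,\quad\partial_3W+\mathcal LY=0,\quad\nabla\times Y=\partial_3U,\quad\nabla\times W=\mathcal LU,\quad\nabla\cdot W=0. \tag{A.1}$$

Call $\alpha_3-\delta_{i3}$ the *height* of the monomial field $x^\alpha e_i$. A monomial of degree $n$ and height $m$ is an eigenvector of $\mathcal L$ with eigenvalue $n-1-3m$. Hence $\mathcal L$ is injective on homogeneous fields of degree $n$ unless $n=3m+1$. In that case its kernel consists of the fields
$$\big(x_3^mp_1,\ x_3^mp_2,\ x_3^{m+1}p_3\big), \tag{A.2}$$
where $p_1,p_2,p_3$ are homogeneous polynomials in $(x_1,x_2)$ of degrees $2m+1$, $2m+1$, $2m$. We distinguish three cases.

*Case $d=3m+2$.* Here $\mathcal L$ is injective in degrees $d$ and $d+1$. So (A.1) gives $W=0$, and then $U=0$.

*Case $d=3m$, $m\ge1$.* By (2.2), $\mathcal L\partial_3W=2\partial_3W$. Injectivity in degree $d$ gives $Y=-\frac12\partial_3W$. Taking the curl, we find
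$$\partial_3U=-\tfrac12\partial_3\mathcal LU=\partial_3U-\tfrac12\mathcal L\partial_3U .$$
Injectivity in degree $d-1$ gives $\partial_3U=0$. Thus $\nabla\times W=\mathcal LU$ is independent of $x_3$, where $W$ has the form (A.2).

The coefficients of $x_3^{m+1}$ and $x_3^m$ in $\nabla\times W$ must vanish. Hence $p_3=0$ and
$$\mathcal LU=m\,x_3^{m-1}(-p_2,p_1,0).$$
For $m\ge2$ this field must be zero. For $m=1$ it is curl-free, because $\nabla\cdot W=0$ means $\partial_1p_1+\partial_2p_2=0$. On horizontal fields of degree $d$ which are independent of $x_3$, $\mathcal L$ is multiplication by $d-1$. By injectivity, $U=\mathcal LU/(d-1)$, and so $\nabla\times U=0$.

*Case $d=3m+1$.* Now $W=0$, so $U$ has the form (A.2). This holds for every element of $N$, in particular for the leading part $U'$ of $D_{j3}u$, $j=1,2$. By (2.4), $\Delta U'=\partial_j\partial_3U$. The left-hand side contains only the heights $m$ and $m-2$, and the right-hand side only the height $m-1$. Hence $\partial_1\partial_3U=\partial_2\partial_3U=0$. If $m\ge1$, every monomial in (A.2) contains $x_3$ and at least one of $x_1,x_2$. Then $U=0$.

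If $d\ge2$, we have found $\nabla\times U=0$ for every $u\in N$, which contradicts the minimality of $d$. Therefore $d=1$. Each $u\in N$ is affine, and its linear part has the form (A.2) with $m=0$. The curl of such a field is parallel to $e_3$. ∎

## REFERENCES

[1] A. A. Agrachev and A. V. Sarychev, *Navier–Stokes equations: Controllability by means of low modes forcing*, J. Math. Fluid Mech., 7 (2005), pp. 108–152.

[2] G. Backus and M. Rieutord, *Completeness of inertial modes of an incompressible inviscid fluid in a corotating ellipsoid*, Phys. Rev. E, 95 (2017), 053116.

[3] M. Badra, *Local controllability to trajectories of the magnetohydrodynamic equations*, J. Math. Fluid Mech., 16 (2014), pp. 631–660.

[4] P. A. Davidson, *An Introduction to Magnetohydrodynamics*, Cambridge University Press, Cambridge, UK, 2001.

[5] N. De Nitti, M. Rissel, and Z. Xu, *Controllability of incompressible MHD via degenerate magnetic forcing*, arXiv:2612.26130, 2026.

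[6] N. E. Glatt-Holtz, D. P. Herzog, and J. C. Mattingly, *Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations*, Ann. PDE, 4 (2018), article 16.

[7] R. Griesse and K. Kunisch, *Optimal control for a stationary MHD system in velocity-current formulation*, SIAM J. Control Optim., 45 (2006), pp. 1822–1845.

[8] M. Hinze, *Control of Weakly Conductive Fluids by Near Wall Lorentz Forces*, Preprint SFB609-19-2004, TU Dresden, revised 2005.

[9] L. S. Hou and S. S. Ravindran, *Computations of boundary optimal control problems for an electrically conducting fluid*, J. Comput. Phys., 128 (1996), pp. 319–330.

[10] F. Huang, Z. Liu, and Y. Zhuo, *Global controllability of the Navier–Stokes equations with no-slip walls*, arXiv:2612.21185, 2026.

[11] V. Jurdjevic and I. Kupka, *Polynomial control systems*, Math. Ann., 272 (1985), pp. 361–368.

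[12] K. Koike, V. Nersesyan, M. Rissel, and M. Tucsnak, *Relaxation enhancement by controlling incompressible fluid flows*, arXiv:2506.22233, 2025.

[13] J. Liao, Q. Lü, Y. Wang, and P. Zhang, *Small time global controllability of Navier–Stokes equations*, arXiv:2612.24492, 2026.

[14] W. Liu, *An approximation algorithm for nonholonomic systems*, SIAM J. Control Optim., 35 (1997), pp. 1328–1365.

[15] A. J. Meir and P. G. Schmidt, *Analysis and numerical approximation of a stationary MHD flow problem with nonideal boundary*, SIAM J. Numer. Anal., 36 (1999), pp. 1304–1332.

[16] H. K. Moffatt, *On the suppression of turbulence by a uniform magnetic field*, J. Fluid Mech., 28 (1967), pp. 571–592.

[17] V. Nersesyan, *Approximate controllability of Lagrangian trajectories of the 3D Navier–Stokes system by a finite-dimensional force*, Nonlinearity, 28 (2015), pp. 825–848.

[18] D. Phan and S. S. Rodrigues, *Approximate controllability for Navier–Stokes equations in 3D rectangles under Lions boundary conditions*, arXiv:1712.04900, 2017.

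[19] M. Rissel and Y.-G. Wang, *Small-time global approximate controllability for incompressible MHD with coupled Navier slip boundary conditions*, arXiv:2203.10758, 2022.

[20] P. G. Schmidt, *A Galerkin method for time-dependent MHD flow with nonideal boundaries*, Commun. Appl. Anal., 3 (1999), pp. 383–398.

[21] A. Shirikyan, *Approximate controllability of three-dimensional Navier–Stokes equations*, Comm. Math. Phys., 266 (2006), pp. 123–151.

[22] J. Simon, *Compact sets in the space $L^p(0,T;B)$*, Ann. Mat. Pura Appl. (4), 146 (1987), pp. 65–96.

[23] R. Temam, *Navier–Stokes Equations, Theory and Numerical Analysis*, North-Holland, Amsterdam, 1984.

[24] *Global approximate controllability for the Navier–Stokes equations with finite-dimensional localized forces*, preprint, arXiv:2612.24546, 2026.
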